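\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\wh}{\widehat}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}

\title{A short proof of the limit theorems\\ for a Robbins--Monro estimator of a shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bercu and Fraysse estimated the shift of an unknown periodic regression function by a projected Robbins--Monro algorithm. We give a short proof of their main result, the almost sure convergence and asymptotic normality of this estimator, together with its law of the iterated logarithm and quadratic strong law. Taking the tangent of the error makes the drift exactly linear. The recursion then telescopes, and Kronecker's lemma reduces it to a weighted sum of independent variables. No preliminary rate of convergence, localization or limit theorem for stochastic algorithms is needed, and a finite noise variance suffices. We also treat the associated recursive Nadaraya--Watson estimator.
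\end{abstract}

\section{Introduction}

Periodic signals, such as electrocardiograms, are often observed with an unknown shape and an unknown phase. The simplest model for such data, a special case of the shape-invariant model of Lawton, Sylvestre and Maggio \cite{LSM}, is
\begin{equation}\label{model}
Y_n=f(X_n-\theta)+\varepsilon_n,
\end{equation}
where $f$ is periodic, $\theta$ is the shift and $\varepsilon_n$ is a noise. Estimators of shifts based on likelihoods or Fourier contrasts are studied in \cite{DGT,GLM,V}. Bercu and Fraysse \cite{BF} proposed instead a Robbins--Monro algorithm \cite{RM}, which requires no estimate of $f$.

The main result of \cite{BF}, stated there as Theorems 2.1--2.3, describes the error $u_n=\wh\theta_n-\theta$ of this algorithm. It tends to zero almost surely, is asymptotically normal, and obeys a law of the iterated logarithm and a quadratic strong law. Normality is obtained in \cite{BF} by proving tightness of $nu_n^2$ through a localization, and then applying a theorem of Kushner and Yin \cite{KY}. The last two laws are drawn from the general theorems of \cite{GK} and \cite{P}.

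Direct proofs of normality for stochastic algorithms go back to Chung \cite{C}, Sacks \cite{S} and Fabian \cite{Fa}. Kersting \cite{K} and Ruppert \cite{R} approximated such algorithms almost surely by weighted sums of the noise, and our proof passes through an approximation of their type. The usual method replaces the drift by its linear part at the target. This leaves an error of size $o(|u_n|)/n$ at each step, and controlling it takes a separate argument because it involves the quantity under study. Lelong \cite{L} uses a localized mean-square bound. Renlund \cite{Re}, following Fabian, uses Egorov's theorem and Chung's lemma. Zhang \cite{Z} compares random products with deterministic ones. The closest work on model \eqref{model} is that of Fraysse \cite{Fr}, who allows an unknown design density. He arrives at the weighted sum used below by means of a stopped mean-square bound and an analysis of random products.

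Our purpose is to remove this step. The drift of the algorithm is $-|f_1|\sin(2\pi u)$, where $f_1$ is a Fourier coefficient of $f$. With $a=2\pi|f_1|$, we have
\begin{equation}\label{key}
H'(u)\,|f_1|\sin(2\pi u)=aH(u),
\qquad\text{where}\quad H(u)=\frac{\tan(\pi u)}{\pi}.
\end{equation}
So the drift is exactly linear in the coordinate $H$, and the projection in the algorithm keeps $u_n$ away from the poles of $H$. The cost is a Taylor remainder of order $Y_n^2/n^2$, which is negligible whatever the speed of $u_n$. The half-angle substitution is the classical way to integrate $\dot u=-\sin u$, familiar from the phase-locking equation of Adler \cite{A}. Our contribution is to apply it to the random recursion, where it gives the three limit laws from one telescoping identity. The argument relies on the form of this particular drift and does not replace the general theorems quoted above.

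Section \ref{sec2} states the main result. Section \ref{sec3} states the complementary results on the estimation of $f$. They are proved in Sections \ref{sec4} and \ref{sec5}, respectively. No result of \cite{BF} is used.

\section{Estimation of the shift}\label{sec2}

The following assumptions are in force throughout. The sequences $(X_n)$ and $(\varepsilon_n)$ are i.i.d.\ and independent of each other, with $\E[\varepsilon_n]=0$ and $0<\sigma^2=\E[\varepsilon_n^2]<\infty$. The shift satisfies $|\theta|<1/4$. Moreover:
\begin{itemize}
\item[$(\mathcal H_1)$] $X_n$ takes values in $[-1/2,1/2]$, and its density $g$ is continuous and positive on that interval.
\item[$(\mathcal H_2)$] $f$ is measurable, even, bounded and $1$-periodic, and
\[
f_1=\int_{-1/2}^{1/2}\cos(2\pi x)f(x)\,dx\neq0 .
\]
\end{itemize}
Let $\Pi$ be the projection onto $J=[-1/4,1/4]$. Starting from $\wh\theta_0\in J$, chosen independently of $(X_n,\varepsilon_n)_{n\ge1}$, the estimator of \cite{BF} is
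\begin{equation}\label{algo}
\wh\theta_n=\Pi\Bigl(\wh\theta_{n-1}+\sign(f_1)\frac{T_n}{n}\Bigr),
\qquad
T_n=\frac{\sin(2\pi(X_n-\wh\theta_{n-1}))}{g(X_n)}\,Y_n .
\end{equation}
We say that the projection \emph{acts} at time $n$ if the argument of $\Pi$ in \eqref{algo} lies outside $J$.

\begin{theorem}\label{thm1}
Almost surely, $\wh\theta_n\to\theta$ and the projection acts only finitely many times.
\end{theorem}

The fluctuations are governed by the i.i.d.\ variables
\[
\eta_n=\sign(f_1)\,\frac{\sin(2\pi(X_n-\theta))}{g(X_n)}\,Y_n .
\]
They are centered, by \eqref{mean} below, and their variance is
\[
\varphi(\theta)=\int_{-1/2}^{1/2}\frac{\sin^2(2\pi(x-\theta))}{g(x)}
\bigl(f^2(x-\theta)+\sigma^2\bigr)\,dx\in(0,\infty).
\]
Recall that $a=2\pi|f_1|$. When $4\pi|f_1|>1$, that is, $a>1/2$, define $\xi(\theta)>0$ by
\[
\xi^2(\theta)=\frac{\varphi(\theta)}{4\pi|f_1|-1}=\frac{\varphi(\theta)}{2a-1}.
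\]

\begin{theorem}\label{thm2}
If $4\pi|f_1|>1$, then
\begin{equation}\label{clt}
\sqrt n\,(\wh\theta_n-\theta)\law\N\bigl(0,\xi^2(\theta)\bigr).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm3}
If $4\pi|f_1|>1$, then almost surely
\begin{equation}\label{rep}
\wh\theta_n-\theta=\frac1{n^a}\sum_{k=1}^nk^{a-1}\eta_k+o(n^{-1/2}).
\end{equation}
Furthermore, almost surely and for either sign,
\begin{equation}\label{lil}
\limsup_{n\to\infty}\ \pm\Bigl(\frac{n}{2\log\log n}\Bigr)^{1/2}(\wh\theta_n-\theta)=\xi(\theta),
\end{equation}
so that $\limsup n(\wh\theta_n-\theta)^2/(2\log\log n)=\xi^2(\theta)$, and
\begin{equation}\label{qsl}
\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n(\wh\theta_k-\theta)^2=\xi^2(\theta).
\end{equation}
\end{theorem}

\begin{rem}
These statements contain Theorems 2.1--2.3 of \cite{BF}. That paper also assumes that $g$ is twice differentiable and, for the last two theorems, that the noise has a moment of order greater than $2$. For \eqref{clt}, it is known from the general theory that such a moment can be replaced by a Lindeberg condition \cite{Fa,Z}.
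\end{rem}

\begin{rem}
Steps $\gamma/n$ with $\gamma>0$ are covered by replacing $(f,\varepsilon_n)$ with $(\gamma f,\gamma\varepsilon_n)$. The proof of Theorem \ref{thm1} works for any positive deterministic steps with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The case $4\pi|f_1|\le1$ is treated in Remark \ref{small}.
\end{rem}

\section{Estimation of the regression function}\label{sec3}

For this section we also need
\begin{itemize}
\item[$(\mathcal H_3)$] $f$ satisfies a Lipschitz condition.
\end{itemize}
Let $K$ be a bounded probability density with compact support, let $\nu^2=\int K^2$, and let $h_n=n^{-\alpha}$ with $0<\alpha<1$. The symmetrized recursive Nadaraya--Watson estimator of \cite{BF} is
\[
\wh f_n(x)=\frac{\sum_{k=1}^n(W_k(x)+W_k(-x))Y_k}{\sum_{k=1}^n(W_k(x)+W_k(-x))},
\qquad
W_k(x)=\frac1{h_k}K\Bigl(\frac{X_k-\wh\theta_{k-1}-x}{h_k}\Bigr),
\]
with the convention $0/0=0$. We set $g=0$ outside $[-1/2,1/2]$.

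\begin{theorem}\label{thm4}
Under $(\mathcal H_3)$, for each $|x|\le1/2$, we have $\wh f_n(x)\to f(x)$ almost surely.
\end{theorem}

\begin{theorem}\label{thm5}
Under $(\mathcal H_3)$, let $\alpha>1/3$ and $4\pi|f_1|>1-\alpha$. If $|x|\le1/2$ and $|x|+|\theta|\ne1/2$, then
\[
\sqrt{nh_n}\,\bigl(\wh f_n(x)-f(x)\bigr)\law
\N\Bigl(0,\frac{\kappa\,\sigma^2\nu^2}{(1+\alpha)(g(\theta+x)+g(\theta-x))}\Bigr),
\]
where $\kappa=1$ for $x\ne0$ and $\kappa=2$ for $x=0$.
\end{theorem}

\begin{rem}
Theorem \ref{thm4} contains Theorem 3.1 of \cite{BF}. Theorem \ref{thm5} has two conditions that are absent from the printed statement of their Theorem 3.2, and we do not claim it without them. The first, $4\pi|f_1|>1-\alpha$, is weaker than what the proof in \cite{BF} uses, since that proof invokes \eqref{qsl} and hence needs $4\pi|f_1|>1$. The second, $|x|+|\theta|\neq1/2$, avoids the jumps of $g$ at $\pm1/2$. Remark \ref{boundary} shows that it cannot be dropped.
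\end{rem}

\section{Proofs of the parametric results}\label{sec4}

Besides the strong law of large numbers, we use the following classical facts.
\begin{itemize}
\item[(A)] \emph{Martingale convergence.} A nonnegative supermartingale converges a.s. So does a series $\sum m_n$ of martingale differences with $\sum\E[m_n^2]<\infty$.
\item[(B)] \emph{Kronecker's lemma.} If $\sum x_n$ converges and $0<t_n\uparrow\infty$, then $\sum_{k\le n}t_kx_k=o(t_n)$.
\item[(C)] \emph{Weighted i.i.d.\ sums.} Let $(\zeta_n)$ be i.i.d.\ with mean $0$ and variance $1$, and let $(c_n)$ be real numbers with $s_n^2=\sum_{k\le n}c_k^2\to\infty$. If $\max_{k\le n}c_k^2=o(s_n^2)$, then $s_n^{-1}\sum_{k\le n}c_k\zeta_k\law\N(0,1)$ (Lindeberg). If $nc_n^2=O(s_n^2)$, then
\[
\limsup_{n\to\infty}\,(2s_n^2\log\log s_n^2)^{-1/2}\sum_{k\le n}c_k\zeta_k=1\qquad\text{a.s.}
\]
(Chow and Teicher \cite{CT}). This last fact is needed only for Theorem \ref{thm3}.
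\end{itemize}

Changing $(f,\varepsilon_n)$ into $(-f,-\varepsilon_n)$ affects neither $\wh\theta_n$ nor $\eta_n$, so we take $f_1>0$. Let $\F_n$ be generated by $\wh\theta_0$ and $(X_k,\varepsilon_k)_{1\le k\le n}$. The letter $C$ denotes deterministic constants that do not depend on $n$. The error $u_n=\wh\theta_n-\theta$ always satisfies
\[
|u_n|\le\rho:=1/4+|\theta|<1/2 .
\]
Put $\tau_n(u)=\sin(2\pi(X_n-\theta-u))Y_n/g(X_n)$, so that $T_n=\tau_n(u_{n-1})$ and $\eta_n=\tau_n(0)$. The function $\tau_n$ is independent of $\F_{n-1}$. Since $f$ is periodic and even,
\begin{equation}\label{mean}
\E[\tau_n(u)]=\int_{-1/2}^{1/2}\sin(2\pi(y-u))f(y)\,dy=-f_1\sin(2\pi u).
\end{equation}
Since $g$ is bounded below on $[-1/2,1/2]$ and $f$ is bounded,
\begin{equation}\label{bound}
|\tau_n(u)|+|\tau_n'(u)|\le C|Y_n|,\qquad \E[Y_n^2]\le C .
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

This step is the supermartingale argument of Robbins and Siegmund \cite{RS}, which is also the one used in \cite{BF}. As $\rho<1/2$, there is $c>0$ such that $2f_1u\sin(2\pi u)\ge cu^2$ on $[-\rho,\rho]$. As $\theta\in J$, we have $|u_n|\le|u_{n-1}+T_n/n|$. Squaring and using \eqref{mean} and \eqref{bound}, we get
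\begin{equation}\label{super}
\E[u_n^2\mid\F_{n-1}]\le u_{n-1}^2-\frac cn\,u_{n-1}^2+\frac C{n^2}.
\end{equation}
Taking expectations and summing gives
\begin{equation}\label{energy}
\sum_{n\ge1}\frac{\E[u_{n-1}^2]}{n}<\infty .
\end{equation}
By \eqref{super}, $u_n^2+C\sum_{k>n}k^{-2}$ is a nonnegative supermartingale, so $u_n^2$ converges a.s. The limit is zero because $\sum u_{n-1}^2/n<\infty$ a.s. If the projection acts at time $n$, then $|\wh\theta_n|=1/4$. Since $\wh\theta_n\to\theta$ and $|\theta|<1/4$, this happens finitely often. \qed

\subsection{Proof of Theorem \ref{thm2}}

The function $H$ in \eqref{key} is smooth on $[-\rho,\rho]$, with $H(0)=0$ and $H'(0)=1$. Set
\[
Z_n=H(u_n),\qquad e_n=H'(u_{n-1})T_n+aZ_{n-1}-\eta_n .
\]
By \eqref{mean} and the identity \eqref{key}, $\E[e_n\mid\F_{n-1}]=0$. Also, $e_n$ is the value at $u_{n-1}$ of the function $H'\tau_n+aH-\tau_n(0)$. This function vanishes at $0$, and by \eqref{bound} its derivative is bounded by $C(1+|Y_n|)$ on $[-\rho,\rho]$. As $Y_n$ is independent of $u_{n-1}$,
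\begin{equation}\label{en}
\E[e_n^2]\le C\,\E[u_{n-1}^2].
\end{equation}
For $n\ge1$, define $r_n$ by
\begin{equation}\label{rec}
Z_n=\Bigl(1-\frac1n\Bigr)^aZ_{n-1}+\frac{\eta_n+e_n}{n}+r_n .
\end{equation}
When the projection does not act, $u_n-u_{n-1}=T_n/n$, and therefore
\[
r_n=\bigl[H(u_n)-H(u_{n-1})-H'(u_{n-1})(u_n-u_{n-1})\bigr]
+\Bigl[1-\frac an-\Bigl(1-\frac1n\Bigr)^a\Bigr]Z_{n-1}.
\]
Both brackets are Taylor remainders and $Z_{n-1}$ is bounded. By Theorem \ref{thm1}, almost surely,
\begin{equation}\label{rn}
|r_n|\le C\,\frac{1+Y_n^2}{n^2}\qquad\text{for all large }n .
\end{equation}
Multiply \eqref{rec} by $n^a$ and sum. The terms in $Z$ telescope, leaving
\begin{equation}\label{tele}
n^aZ_n=\sum_{k=1}^nk^{a-1}\eta_k+\sum_{k=1}^nk^{a-1/2}d_k,
\qquad d_k=\frac{e_k}{\sqrt k}+\sqrt k\,r_k .
\end{equation}
The series $\sum e_k/\sqrt k$ converges a.s.\ by (A), \eqref{en} and \eqref{energy}. The series $\sum\sqrt k\,|r_k|$ converges a.s.\ by \eqref{rn}, since $\sum k^{-3/2}(1+Y_k^2)$ has finite expectation. Thus $\sum d_k$ converges a.s. Everything so far holds for all $a>0$.

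Now let $a>1/2$. Kronecker's lemma shows that the last sum in \eqref{tele} is $o(n^{a-1/2})$, that is,
\begin{equation}\label{approx}
Z_n=L_n+o(n^{-1/2})\quad\text{a.s.},
\qquad\text{where}\quad L_n=\frac1{n^a}\sum_{k=1}^nk^{a-1}\eta_k .
\end{equation}
The weights $c_k=k^{a-1}$ have $s_n^2\sim n^{2a-1}/(2a-1)$ and satisfy both conditions in (C). Hence $\sqrt n\,L_n\law\N(0,\xi^2(\theta))$. Finally, $u_n=Z_n(1+o(1))$ a.s., because $u_n\to0$ and $H'(0)=1$. Slutsky's lemma gives \eqref{clt}. \qed

\begin{rem}\label{small}
Identity \eqref{tele} also settles the other regimes. If $a=1/2$, it reads $\sqrt n\,Z_n=\sum_{k\le n}\eta_k/\sqrt k+O(1)$ a.s., so $\sqrt{n/\log n}\;u_n\law\N(0,\varphi(\theta))$ by (C). If $a<1/2$, both sums in \eqref{tele} converge a.s., by (A) and Abel's test, so $n^au_n$ has a finite limit a.s. Lastly, for any $a>0$ and $\beta<\min(a,1/2)$, the series $\sum(k^{\beta-1}\eta_k+k^{\beta-1/2}d_k)$ converges a.s.\ for the same reasons. Then (B) with $t_k=k^{a-\beta}$ gives
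\begin{equation}\label{rate}
u_n=o(n^{-\beta})\qquad\text{a.s.}
\end{equation}
\end{rem}

\subsection{Proof of Theorem \ref{thm3}}

Since $\log\log s_n^2\sim\log\log n$, fact (C) applied to $\pm\eta_k/\sqrt{\varphi(\theta)}$ gives
\begin{equation}\label{lilL}
\limsup_{n\to\infty}\ \pm\Bigl(\frac n{2\log\log n}\Bigr)^{1/2}L_n=\xi(\theta)\qquad\text{a.s.}
\end{equation}
We have $u_n=\pi^{-1}\arctan(\pi Z_n)=Z_n+O(|Z_n|^3)$, and $|Z_n|^3=o(n^{-1/2})$ a.s.\ by \eqref{approx} and \eqref{lilL}. This proves \eqref{rep}, and \eqref{lil} follows from \eqref{lilL}.

For \eqref{qsl} we telescope $nL_n^2$, a standard device for quadratic laws of martingales (see, for instance, \cite{B}). With $L_0=0$, we have $L_k=(1-1/k)^aL_{k-1}+\eta_k/k$. Squaring, multiplying by $k$ and summing, we obtain
\begin{equation}\label{square}
nL_n^2+\sum_{k=1}^nb_kL_{k-1}^2=\sum_{k=1}^nm_k+\sum_{k=1}^n\frac{\eta_k^2}{k},
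\end{equation}
where
\[
b_k=k-1-k\Bigl(1-\frac1k\Bigr)^{2a}\longrightarrow2a-1,
\qquad
m_k=2\Bigl(1-\frac1k\Bigr)^aL_{k-1}\eta_k .
\]
By \eqref{lilL}, $nL_n^2=o(\log n)$ a.s. The $m_k$ are martingale differences with $\E[m_k^2]\le C\,\E[L_{k-1}^2]\le C/k$. So $\sum_{k\ge2}m_k/\log k$ converges a.s.\ by (A), and $\sum_{k\le n}m_k=o(\log n)$ by (B). Next, $A_k=k^{-1}\sum_{j\le k}\eta_j^2\to\varphi(\theta)$ a.s., and summation by parts gives
\[
\sum_{k=1}^n\frac{\eta_k^2}{k}=A_n+\sum_{k=1}^{n-1}\frac{A_k}{k+1}\sim\varphi(\theta)\log n .
\]
As $b_k\to2a-1>0$, it follows from \eqref{square} that $\sum_{k\le n}L_k^2\sim\xi^2(\theta)\log n$ a.s. By \eqref{rep}, $\sum_{k\le n}(u_k-L_k)^2=o(\log n)$ a.s. The triangle inequality in $\mathbb R^n$ now yields \eqref{qsl}. \qed

\section{Proofs of the nonparametric results}\label{sec5}

As in \cite{BF}, we separate a martingale from a bias. Fix $|x|\le1/2$, and put $w_k=W_k(x)+W_k(-x)$ and $G(t)=g(t+x)+g(t-x)$. Let
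\[
D_n=\sum_{k=1}^nw_k,\qquad M_n=\sum_{k=1}^nw_k\varepsilon_k,\qquad
B_n=\sum_{k=1}^nw_k\bigl(f(X_k-\theta)-f(x)\bigr).
\]
Whenever $D_n>0$,
\begin{equation}\label{dec}
\wh f_n(x)-f(x)=\frac{M_n+B_n}{D_n}.
\end{equation}
A change of variables gives
\begin{equation}\label{w}
\E[w_k\mid\F_{k-1}]=\int K(z)\,G(\wh\theta_{k-1}+h_kz)\,dz\le C .
\end{equation}
Since $0\le w_k\le Ck^\alpha$, we also have $\E[w_k^2]\le Ck^\alpha$. If $w_k\ne0$, then $X_k-\theta$ lies within $Ch_k+|u_{k-1}|$ of $x$ or of $-x$. As $f$ is even and Lipschitz,
\begin{equation}\label{bias}
|B_n|\le C\sum_{k=1}^nw_k\bigl(h_k+|u_{k-1}|\bigr).
\end{equation}

\subsection{Proof of Theorem \ref{thm4}}

Since $\sum\E[w_k^2]/k^2<\infty$, facts (A) and (B) give
\begin{equation}\label{lln}
M_n=o(n),\qquad D_n=\sum_{k=1}^n\E[w_k\mid\F_{k-1}]+o(n)\qquad\text{a.s.}
\end{equation}
For $|t|\le1/2$, at least one of the points $t\pm x$ belongs to $[-1/2,1/2]$. Hence $G$ is bounded away from zero on $[-1/2,1/2]$. As $|\wh\theta_{k-1}|\le1/4$, \eqref{w} and \eqref{lln} show that $\liminf D_n/n>0$ a.s. Since $h_k+|u_{k-1}|\to0$ and $D_n\to\infty$, \eqref{bias} gives $B_n=o(D_n)$ a.s. The theorem follows from \eqref{dec}. \qed

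\subsection{Proof of Theorem \ref{thm5}}

The hypotheses allow us to choose $\beta$ with $(1-\alpha)/2<\beta<\min(\alpha,a,1/2)$. Put $t_n=n^{(1+\alpha)/2}$. By \eqref{rate} and \eqref{bias}, $B_n=O(\sum_{k\le n}k^{-\beta}w_k)$ a.s. The series $\sum k^{-\beta}w_k/t_k$ has finite expectation by \eqref{w}, so (B) gives $B_n=o(t_n)$ a.s.

The conditions on $x$ ensure that $|\theta\pm x|\ne1/2$, so $G$ is continuous at $\theta$. By \eqref{w} and \eqref{lln}, $D_n/n\to G(\theta)>0$ a.s. If $x\ne0$, then $W_k(x)W_k(-x)=0$ for large $k$, while if $x=0$, then $w_k=2W_k(0)$. In both cases, for large $k$,
\[
h_k\,\E[w_k^2\mid\F_{k-1}]=\kappa\int K^2(z)\,G(\wh\theta_{k-1}+h_kz)\,dz
\longrightarrow\kappa\nu^2G(\theta)\qquad\text{a.s.}
\]
Therefore
\[
\frac1{t_n^2}\sum_{k=1}^n\E[w_k^2\varepsilon_k^2\mid\F_{k-1}]
\longrightarrow v:=\frac{\kappa\sigma^2\nu^2G(\theta)}{1+\alpha}\qquad\text{a.s.}
\]
For $k\le n$, the weight $w_k$ is at most $Cn^\alpha$ and is independent of $\varepsilon_k$. So for every $\delta>0$,
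\[
\frac1{t_n^2}\sum_{k=1}^n\E\bigl[w_k^2\varepsilon_k^2\,\mathbf 1_{\{|w_k\varepsilon_k|>\delta t_n\}}\bigr]
\le C\,\E\bigl[\varepsilon_1^2\,\mathbf 1_{\{C|\varepsilon_1|>\delta n^{(1-\alpha)/2}\}}\bigr]\longrightarrow0 .
\]
The martingale central limit theorem \cite[Corollary 3.1]{HH} states that these two properties, convergence of the conditional variance to a constant $v$ and Lindeberg's condition, imply $M_n/t_n\law\N(0,v)$. Since $\sqrt{nh_n}=n/t_n$, we conclude from \eqref{dec} and Slutsky's lemma, with limiting variance $v/G(\theta)^2$. \qed

\begin{rem}\label{boundary}
Take $g=1$ on $[-1/2,1/2]$, $\theta=0$ and $x=1/2$. Then $G=1$ almost everywhere near $0$, and the proof above gives the limiting variance $\sigma^2\nu^2/(1+\alpha)$. The formula of Theorem \ref{thm5} would give half this value, since $g(1/2)+g(-1/2)=2$.
\end{rem}

\end{document}
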